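# What Metrics 2D Geo-Cuts Can Represent, or Submodularity as a Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In [7] Kolmogorov and Boykov characterized the metrics that graph cuts can represent on directed regular 2D grids with locally homogeneous weights. The symmetric part of such a metric is convex and the antisymmetric part is a flux. Here we give a simpler proof of the complete characterization, for any neighborhood system with at least two pairs of opposite directions and for arbitrary real data. The proof rests on one identity: the combined weight of two opposite edges is the slack in a single triangle inequality. Solvability of the equations for the symmetric weights, the formula for these weights, and the convexity criterion each follow in a few lines.

## 1. Introduction and Motivation

The cost of a cut on a grid can be read as the length of a contour [5]. To use this in segmentation, one starts from a metric and looks for edge weights that reproduce it. The weights must be *submodular*, so that a minimum cut algorithm applies [8]. Kolmogorov and Boykov [7, Theorems 4.1 and 4.2] determined exactly when such weights exist in 2D.

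After splitting the metric into symmetric and antisymmetric parts, they treat the symmetric part with three separate arguments. Solvability comes from two trigonometric matrix identities, whose verification is left to the reader. Non-negativity comes from a discrete maximum principle. Convexity comes from a computation of signed areas at each vertex of a polygon.

**Summary of contributions:** We replace these three arguments with one observation. Take a triangle whose base is parallel to a grid edge and whose other two sides follow the two neighboring directions. A detour along these two sides crosses every family of grid lines as often as the base does, with one exception. The family parallel to the base is crossed on the way out and again on the way back. The extra cost of the detour therefore isolates the weight of that one family.

It follows that the metric determines the symmetric weights. Their linear system is square, so it is always solvable. It also follows that submodularity is a triangle inequality, which gives the convexity criterion. We never multiply matrices, use a trigonometric addition formula, or substitute a candidate solution into the equations. Nor do we need the fact that a polygon which is convex at each vertex is convex. The only tool is that a square linear system with trivial kernel is solvable.

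**Related work:** The theorems, the symmetric/antisymmetric splitting, and the treatment of flux are due to [7]. Our Lemma 4.1 is a geometric form of one of the two matrix identities stated there. Measuring the lines that cross two sides of a triangle by the excess in the triangle inequality is a classical idea of integral geometry, used for planar metrics by Ambartzumian [2] and Alexander [1]. Our contribution is to derive the whole characterization from it.

The closest alternative route uses the classical fact that a centrally symmetric convex polygon is a sum of segments (a zonotope). Bellettini and Marchese [4, Proposition 3.4] give a recent self-contained version for polygonal norms. They define weights by differences of consecutive side normals, get positivity from the monotone rotation of the normals, and verify the representation sector by sector with telescoping sums. This shows that convex positive data admit non-negative weights. The full theorem would also require data of arbitrary sign, uniqueness of the symmetric weights, and agreement with the explicit formula of [7]. Our argument covers all of these and omits the construction and its verification.

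Braides and Chambolle [6] relate lattice energies to zonotopes in any dimension, with directed edges contributing a translation. Pinelis [9] gives an explicit additive decomposition of general planar norms. For equally spaced directions, Rahmani, Pinoli and Debayle [10] obtain invertibility of the symmetric system by Fourier analysis. The inequalities in Theorem 4.3 are also an instance of the wall-crossing criterion for convexity [3, Lemma 2.11]. Our proofs use none of these results.

**Organization of the paper:** Sections 2 and 3 fix notation and state the problem. Section 4 contains the proof. Section 5 applies it to continuous metrics, and Section 6 gives an example.

## 2. Framework in 2D

We work at a fixed point of the plane. A metric there is a function $L(\tau)$ of a tangent vector that is *homogeneous*: $L(t\tau)=tL(\tau)$ for $t\ge0$. Its symmetric and antisymmetric parts are $L^\pm(\tau)=\frac12\big(L(\tau)\pm L(-\tau)\big)$. We write

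$$[a,b]=\langle a^\perp,b\rangle=a_xb_y-a_yb_x .$$

Integrating $L^+$ along a contour gives a length that does not depend on orientation. If $L^-(\tau)=[\tau,\mathbf v]$, then integrating $L^-$ gives the flux of $\mathbf v$.

A neighborhood system consists of $2n$ grid vectors $e_k$ with $e_{k+n}=-e_k$. We assume $n\ge2$, as is implicit in [7]. The angles of these vectors satisfy $0\le\alpha_1<\dots<\alpha_n<\pi$, and we extend them to all integer indices by $\alpha_{k+n}=\alpha_k+\pi$. For the unit vectors $\mathbf u_k=e_k/|e_k|$ we have

$$[\mathbf u_j,\mathbf u_k]=\sin(\alpha_k-\alpha_j)\ge0\qquad\text{if } j\le k\le j+n, \tag{1}$$

with strict inequality if $j<k<j+n$.

## 3. Preliminaries

### 3.1 Equations for Edge Weights

Following [7], the *cut metric* of real (normalized) edge weights $w_1,\dots,w_{2n}$ is

$$|\tau|_{\mathcal G}=\sum_{k=1}^{2n}w_k\max\big([\tau,\mathbf u_k],0\big).$$

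Given arbitrary real numbers $g_1,\dots,g_{2n}$, we ask for weights such that

$$|\mathbf u_i|_{\mathcal G}=g_i,\qquad 1\le i\le 2n. \tag{2}$$

Vectors $f$ such as $w$ and $g$ are indexed modulo $2n$, and we put $f_i^\pm=\frac12(f_i\pm f_{i+n})$.

**Definition 3.1.** *The vector $w$ is* submodular *if $w_k^+\ge0$ for all $k$. The vector $g^-$ is* harmonic *if there is $\mathbf v\in\mathbb R^2$ with $g_i^-=[\mathbf u_i,\mathbf v]$ for all $i$. If $g^+$ is strictly positive, its* distance map *is the polygon with consecutive vertices $A_i=\mathbf u_i/g_i^+$. The map is* convex *if the region it bounds is convex.*

The answer is stated in terms of the operator $D$ of [7]:

$$(Df)_i=\frac{f_{i-1}}{[\mathbf u_{i-1},\mathbf u_i]}+\frac{f_{i+1}}{[\mathbf u_i,\mathbf u_{i+1}]}-\frac{[\mathbf u_{i-1},\mathbf u_{i+1}]}{[\mathbf u_{i-1},\mathbf u_i]\,[\mathbf u_i,\mathbf u_{i+1}]}\,f_i .$$

### 3.2 Length and Flux Parts

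Since $\max(t,0)=\frac12(|t|+t)$ and $\mathbf u_{k+n}=-\mathbf u_k$, we have $|\tau|_{\mathcal G}=\ell(\tau)+[\tau,\mathbf v_w]$, where

$$\ell(\tau)=\sum_{k=1}^n w_k^+\,\big|[\tau,\mathbf u_k]\big|,\qquad \mathbf v_w=\sum_{k=1}^n w_k^-\,\mathbf u_k. \tag{3}$$

Adding and subtracting equations $i$ and $i+n$ turns (2) into the equivalent pair of systems

$$\ell(\mathbf u_i)=g_i^+,\qquad 1\le i\le n, \tag{4a}$$

$$[\mathbf u_i,\mathbf v_w]=g_i^-,\qquad 1\le i\le n. \tag{4b}$$

Their unknowns, $w_1^+,\dots,w_n^+$ and $w_1^-,\dots,w_n^-$, are independent. By symmetry, if either system holds for $1\le i\le n$, then it holds for all $i$.

## 4. Proof of the Characterization

The two sides of the detour are

$$a_i=\frac{\mathbf u_{i-1}}{[\mathbf u_{i-1},\mathbf u_i]},\qquad b_i=\frac{\mathbf u_{i+1}}{[\mathbf u_i,\mathbf u_{i+1}]}.$$

They are scaled so that $[a_i,\mathbf u_i]=1$ and $[b_i,\mathbf u_i]=-1$. Hence $a_i+b_i=c\,\mathbf u_i$ for some $c$. Applying $[a_i,\cdot\,]$ gives $c=[a_i,b_i]$, which is non-negative by (1). (For $n=2$ it is zero, and the argument is unchanged.) Thus, for any homogeneous function $F$ with values $f_j=F(\mathbf u_j)$, the definition of $D$ reads term by term as

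$$(Df)_i=F(a_i)+F(b_i)-F(a_i+b_i). \tag{5}$$

**Lemma 4.1.** *For arbitrary real weights and every $i$,*

$$\ell(a_i)+\ell(b_i)-\ell(a_i+b_i)=2w_i^+ . \tag{6}$$

*Proof.* The terms of $\ell$ have period $n$ in $k$, so we may sum over $i\le k<i+n$. Term $k$ contributes $w_k^+\big(|s|+|t|-|s+t|\big)$ to the left side, where $s=[a_i,\mathbf u_k]$ and $t=[b_i,\mathbf u_k]$. If $k>i$, then $s,t\ge0$ by (1) and the contribution is zero. If $k=i$, then $s=1$, $t=-1$ and the contribution is $2w_i^+$. □

The next two statements are Theorems 4.1 and 4.2 of [7], together with the description of all solutions.

**Theorem 4.2.** *System (2) is solvable exactly when $g^-$ is harmonic. If $g_i^-=[\mathbf u_i,\mathbf v]$ for all $i$, its solutions are the vectors $w$ with*

$$w^+=\tfrac12Dg^+,\qquad \sum_{k=1}^n w_k^-\mathbf u_k=\mathbf v. \tag{7}$$

*Proof.* By (5) and (6), any solution of (4a) satisfies $2w^+=Dg^+$. In particular, $g^+=0$ forces $w^+=0$. So the $n\times n$ linear system (4a) has trivial kernel. It therefore has exactly one solution for every $g^+$, and this solution must be $\frac12Dg^+$.

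The vectors $\mathbf u_k$ span the plane, so $\mathbf v_w$ can be any vector. Hence (4b) is solvable exactly when $g^-$ is harmonic, and it then says that $\mathbf v_w=\mathbf v$. □

**Theorem 4.3.** *Let $g^-$ be harmonic.*

1. *System (2) admits a submodular solution exactly when $Dg^+\ge0$.*
2. *If $Dg^+\ge0$, then $g^+\ge0$.*
3. *For strictly positive $g^+$, the inequality $Dg^+\ge0$ holds exactly when the distance map of $g^+$ is convex.*

*Proof.* By Theorem 4.2, solutions exist and all have $w^+=\frac12Dg^+$. This gives part 1. Fix a solution. If $w^+\ge0$, then $g_i^+=\ell(\mathbf u_i)\ge0$ by (3), which is part 2.

Now let $g^+$ be strictly positive. No function $[\,\cdot\,,\mathbf u_k]$ changes sign in the sector between $\mathbf u_i$ and $\mathbf u_{i+1}$, so $\ell$ is linear there. That is, $\ell(sA_i+tA_{i+1})=s+t$ for $s,t\ge0$. Therefore $\ell$ is positive away from the origin, and the distance map bounds the region $B=\{\ell\le1\}$.

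If $w^+\ge0$, then $\ell$ is a sum of convex functions, so $B$ is convex. Conversely, let $B$ be convex and let $a,b\ne0$. The point $(a+b)/(\ell(a)+\ell(b))$ lies on the segment joining $a/\ell(a)$ and $b/\ell(b)$, so it belongs to $B$. This means that $\ell(a+b)\le\ell(a)+\ell(b)$, and (6) gives $w^+\ge0$. □

## 5. Consequences for Graph Constructions

**Continuous metrics:** The characterization can also be stated for the function $L$ itself, as in Section 2 of [7].

**Corollary 5.1.** *For a continuous homogeneous function $L$ on $\mathbb R^2$, the following are equivalent.*

*(a) $L^+$ is convex and $L^-(\tau)=[\tau,\mathbf v]$ for some $\mathbf v$.*

*(b) For every neighborhood system, (2) with $g_i=L(\mathbf u_i)$ has a submodular solution.*

*(c) $L$ is a limit of cut metrics with submodular weights, uniformly on the unit circle.*

*Proof.* Assume (a). A convex homogeneous function is subadditive, so (5) with $F=L^+$ gives $Dg^+\ge0$. Theorem 4.3 yields (b).

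Assume (b). Grid directions are dense, so we can choose neighborhood systems whose largest angular gap $\theta$ tends to zero. Write a unit vector as $\tau=s\mathbf u_i+t\mathbf u_{i+1}$ with $s,t\ge0$. The triangle inequality and projection on the bisector give $1\le s+t\le1/\cos(\theta/2)$. The cut metric is linear on each sector, so $|\tau|_{\mathcal G}=sL(\mathbf u_i)+tL(\mathbf u_{i+1})$. Uniform continuity of $L$ on the circle now gives (c).

Assume (c). By (3), each approximating metric has a convex symmetric part and a linear antisymmetric part. Both properties pass to the limit, which gives (a). □

If $L^+$ is positive away from the origin, its convexity is equivalent to convexity of the region $\{L^+\le1\}$, by the segment argument at the end of Section 4.

**Length:** On a grid with cells of size $\delta$, the actual edge weights are $\tilde w_k=\delta^2w_k/|e_k|$. Suppose that $L$ satisfies (a) and that $[e_k,e_{k+1}]=\delta^2$ for all $k$, as in the usual 4-, 8- and 16-neighborhoods. Then $a_k=|e_k|\,e_{k-1}/\delta^2$ and $b_k=|e_k|\,e_{k+1}/\delta^2$, so (5) and (7) give

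$$\tilde w_k^+=\tfrac12\Big(L^+(e_{k-1})+L^+(e_{k+1})-L^+(e_{k-1}+e_{k+1})\Big). \tag{8}$$

**Flux:** By (7), the antisymmetric weights are the coefficients of any expansion of $\mathbf v$ in $\mathbf u_1,\dots,\mathbf u_n$. This leaves $n-2$ free parameters, and none of them affects submodularity.

## 6. An Example

Take Euclidean length on the 8-neighborhood with $\delta=1$. The neighbors of $(1,0)$ are $(1,-1)$ and $(1,1)$, so (8) gives the axis edges weight $\sqrt2-1$. The neighbors of $(1,1)$ are $(1,0)$ and $(0,1)$, so the diagonal edges get weight $1-1/\sqrt2$. The resulting cut metric has

$$|(1,0)|_{\mathcal G}=(\sqrt2-1)+2\big(1-1/\sqrt2\big)=1,$$

$$|(1,1)|_{\mathcal G}=2(\sqrt2-1)+2\big(1-1/\sqrt2\big)=\sqrt2,$$

as (2) requires.
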